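# The Cost of Differentiating Black-Box Optimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Back-propagation delivers a gradient for about the price of a forward pass. We show that this principle fails for layers built on a black-box combinatorial solver, however the solver is smoothed. Over subsets of the $d$-dimensional hypercube, consider any estimator that makes $M$ adaptive solver calls and is nearly unbiased for the gradient of a nontrivially accurate relaxation. Its worst-case second moment is $\Omega(d/M)$. The Monte-Carlo estimator of perturbed optimizers is therefore optimal, up to constants, among all relaxations and all algorithms. The obstruction extends to training: a well-conditioned strongly convex end-to-end problem can require $\Omega(d)$ calls. We then show that cheap gradients do exist for maximum-weight matching. With suitably correlated noise, every vector-Jacobian product on a graph with $n$ vertices can be estimated to fixed accuracy with $n^{o(1)}$ parallel calls. Polylogarithmically many calls suffice if the graph is bipartite.

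## 1 Introduction

Sorting, matching and integer programming are now used as layers of trainable models. Their outputs are piecewise constant, so they are first replaced by a differentiable relaxation. Berthet et al. (2020) showed that averaging a solver over random perturbations of its input gives such a relaxation, whose Jacobian can be estimated from solver calls alone. The variance of this estimate grows with the dimension. In contrast, the gradient of an arithmetic circuit costs only a constant multiple of its evaluation (Baur and Strassen, 1983).

There is good reason to hope for better. The Jacobian of a regularized or perturbed maximizer is symmetric, so a backward pass is a directional derivative and two accurate forward passes should give it. Moreover, each call returns a whole solution and not just a number. We determine how far this hope is justified. In general it fails by a factor $d$, and no change of relaxation helps. For matchings it can be realized, by designing the noise so that competing solutions differ only on short paths and cycles.

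**Related work.** Finite differences of solver outputs were used for differentiation by Domke (2010) and McAllester et al. (2010). They underlie the two-call rules of Vlastelica et al. (2020) and Niepert et al. (2021), the latter with shared noise. Our estimator for matchings is of this type, and our contribution is its guarantee. SparseMAP (Niculae et al., 2018) differentiates a quadratic regularization using a sequence of solver calls. Petersen et al. (2024) study variance reduction for perturbed solvers. We know of no earlier lower bound that covers all these approaches.

Lower bounds that grow with the dimension are classical for optimization from scalar function values (Shamir, 2013; Duchi et al., 2015). They are also known for smoothing nonconvex functions (Kornowski and Shamir, 2021). Neither applies here, since our oracle performs exact global optimization and the relaxation may be chosen with full knowledge of the problem.

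The stability of matchings has been studied through Lipschitz algorithms (Kumabe and Yoshida, 2023; Yoshida and Zhang, 2025) and correlation decay (Lam and Sen, 2025). Vertex weights serve a related purpose in Behnezhad (2026). These works control how a solution moves, whereas we must also control how its *Jacobian* moves. We use the cavity method (Aldous, 2001) and a local form of the isolation argument (Mulmuley et al., 1987; Beier and Vöcking, 2006). Friedlander (2026) gives a related bound for the survival of an entire optimal solution.

**Contributions.** Our results are as follows.

- We prove a trade-off between the bias, second moment and number of calls of any backward pass, for every accurate relaxation. Gaussian perturbation attains it.

- We show that avoiding gradients does not avoid this cost: end-to-end training itself can require $\Omega(d)$ calls.

- We give a perturbed matching layer whose backward pass costs $n^{o(1)}$ calls on every graph. Its Jacobian changes little when all the inputs move at once, which justifies large finite-difference steps.

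## 2 Relaxed maximizers

Let $\mathcal Y\subset\mathbb R^d$ be finite and nonempty, with convex hull $\mathcal C$, and write
$$F(\theta)=\max_{y\in\mathcal Y}\langle y,\theta\rangle,\qquad y^*(\theta)=\arg\max_{y\in\mathcal Y}\langle y,\theta\rangle .$$
Ties are broken by a fixed order. In Sections 2 and 3 we take $\mathcal Y\subset\{-1,1\}^d$. Throughout, $X\sim\mathcal N(0,I_d)$ and $\|\cdot\|$ is the Euclidean norm.

**Definition 2.1.** A measurable map $\hat y:\mathbb R^d\to\mathcal C$ is **$(\alpha,\delta)$-accurate** if
$$\mathbf E\langle X,\hat y(X)\rangle\ge\alpha\,\mathbf E F(X)-\delta d .$$
It is a **relaxation** if it is also Lipschitz, with any constant.

**Scope of the definition.** We ask only for a fraction $\alpha$ of the optimal value, on average. The map need not be a gradient, and it may depend on $\mathcal Y$ in any way. Regularizing by $\frac\varepsilon2\|y\|^2$, as in SparseMAP, gives a $(1,\varepsilon/2)$-accurate relaxation. Gibbs marginals at temperature $\varepsilon$ give a $(1,\varepsilon\log2)$-accurate one.

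**Definition 2.2.** A **backward algorithm with $M\ge1$ calls** receives $\theta$ and an upstream gradient $v$. It accesses $\mathcal Y$ only through $M$ adaptive calls, each returning a maximizer over $\mathcal Y$ of an objective of its choice. It outputs an estimate $\hat g$ of $J_\theta\hat y(\theta)^\top v$.

The algorithm may be randomized and computationally unbounded. Our lower bounds even allow *nonlinear* objectives, while our upper bounds use linear ones. The benchmark is the Gaussian perturbed maximizer $y^*_\varepsilon(\theta)=\mathbf E[y^*(\theta+\varepsilon Z)]$, with $Z\sim\mathcal N(0,I_d)$.

**Proposition 2.3** (after Berthet et al., 2020). *The map $y^*_\varepsilon$ is a $((1+\varepsilon^2)^{-1/2},0)$-accurate relaxation, and each of its coordinates is $1/\varepsilon$-Lipschitz. For independent copies $Z^{(m)}$ of $Z$, the estimator*
$$\hat g=\frac1{M\varepsilon}\sum_{m=1}^M\langle Z^{(m)},v\rangle\,y^*(\theta+\varepsilon Z^{(m)})$$
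*is unbiased, with total variance at most $d\|v\|^2/(M\varepsilon^2)$.*

A coordinate of $y^*_\varepsilon$ can be estimated to constant accuracy with $O(1)$ calls. The following table gives the corresponding cost of its gradient.

| Feasible set | Relaxation | Solver calls |
|---|---|---|
| any subset of the hypercube | Gaussian perturbation | $O(d)$ |
| worst-case subset | any with bounded coordinate gradients | $\Omega(d)$ |
| matchings of any graph | Definition 4.1 | $e^{O(\sqrt{\log n})}$ |
| matchings of a bipartite graph | Definition 4.1 | $(\log n)^{O(1)}$ |

## 3 Differentiation of black-box maximizers

In this section, fix $\alpha\in(0,1]$, $\delta=10^{-4}\alpha^3$ and $d\ge10^5\alpha^{-4}$. The numerical constants are not optimized. For a backward algorithm run with $\theta=X$ and $v=e_i$, define its bias $b$ and second moment $\sigma^2$ by
$$b^2=\mathbf E\big\|\mathbf E[\hat g\mid X]-\nabla\hat y_i(X)\big\|^2,\qquad \sigma^2=\mathbf E\|\hat g\|^2 .$$

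**Theorem 3.1.** *Assign to each $\mathcal Y\subset\{-1,1\}^d$ an arbitrary $(\alpha,\delta)$-accurate relaxation. For every backward algorithm with $M$ calls, there are a set $\mathcal Y$ and a coordinate $i$ such that*
$$b+\frac{10^3}{\alpha^2}\sqrt{\frac Md}\;\sigma\ \ge\ \frac{\alpha}{15}.$$

For fixed $\alpha$, a bias below $\alpha/30$ thus forces $\sigma^2=\Omega(d/M)$. Proposition 2.3 gives $b=0$ and $\sigma^2\le(1+d/M)/\varepsilon^2$. The bounds match up to constants for every fixed $\alpha<1$ and all $M\le d$.

**Corollary 3.2.** *Suppose also that $\|\nabla\hat y_i\|\le G$ almost everywhere for all $\mathcal Y$ and $i$, where $G\ge1$. An algorithm with root mean squared error at most $\alpha/30$ for all $\mathcal Y$ and $i$ needs $M\ge10^{-10}\alpha^6d/G^2$.*

This applies to Gaussian perturbation and to SparseMAP. One could still hope to train with update rules that are not gradients of any relaxation, such as those derived from interpolated losses. The next result covers every such rule. The model has a trainable offset $w$, and the loss reads one output coordinate:
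$$\mathcal L_i(w)=\mathbf E[\hat y_i(X+w)]+\frac\lambda2\|w\|^2,\qquad\lambda=\frac{40}\alpha .$$

**Theorem 3.3.** *Assign to each $\mathcal Y$ an $(\alpha,\delta)$-accurate map, for instance $y^*$ itself. Each $\mathcal L_i$ is $(\lambda-1)$-strongly convex and $(\lambda+1)$-smooth. Suppose that an algorithm with $M$ solver calls returns $\hat w$ satisfying*
$$\mathbf E\,\mathcal L_i(\hat w)-\min\mathcal L_i\le10^{-6}\alpha^3\qquad\text{for all }\mathcal Y\text{ and }i.$$
*Then $M\ge10^{-9}\alpha^6d$.*

For $\hat y=y^*$, the score-function gradient $y_i^*(X+w)X$ has second moment $d$. Stochastic gradient descent therefore solves this problem with $O_\alpha(d)$ calls, while reading only the scalar loss. In the worst case, seeing the whole solution saves only a constant factor.

**The obstruction.** A feasible point of our hard set contains a free string $t$ and many noisy linear threshold functions of $t$. Together, these impose an approximate linear relation on $\mathcal C$. Every accurate relaxation must then encode the hidden threshold directions in its Jacobian. The noise prevents a solver call from revealing more than a constant amount of information about any one direction.

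*Remark 1.* Both theorems hold for sets that are coordinate projections of $0/1$ integer programs of polynomial size (Appendix A.3).

## 4 Perturbed matchings with cheap gradients

Let $(V,E)$ be a simple graph with $n\ge2$ vertices and matching number $\nu$. Now $\mathcal Y\subset\{0,1\}^E$ is its set of matchings, not necessarily perfect.

**Definition 4.1.** Let $\varepsilon\in(0,1]$ and $\tau=\varepsilon/(1+2\log n)$. Draw independently a standard Gumbel variable $\Gamma_e$ for each edge, and for each vertex a variable $\xi_a$ with density
$$\rho(x)=(1-\varepsilon)\tau^{-1}e^{-x/\tau}+\varepsilon e^{-x},\qquad x>0 .$$
The **perturbed matching layer** is
$$\hat y(\theta)=\mathbf E[y^*(\theta+Z)],\qquad Z_{ab}=\tau\Gamma_{ab}-\xi_a-\xi_b .$$

We write $J(\theta)$ for its Jacobian, which is symmetric. Inequalities such as $\theta\le1$ are coordinatewise.

**Theorem 4.2.** *Let $\theta\le1$. Then $\langle\theta,\hat y(\theta)\rangle\ge F(\theta)-5\varepsilon\nu$. Let $\eta\in(0,1]$ and $\Lambda=\log(2n/(\varepsilon\eta))$. For every $v\in\mathbb R^E$, there is an estimator with*
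$$\mathbf E\|\hat g-J(\theta)v\|^2\le\eta^2\|v\|^2$$
*that makes $M$ nonadaptive calls to a maximum-weight matching solver, where*
$$M\le\varepsilon^{-11}\eta^{-3}e^{O(\sqrt\Lambda)}\ \text{ in general},\qquad M=O(\varepsilon^{-11}\eta^{-3}\Lambda^{13})\ \text{ for bipartite graphs}.$$

**Implementation.** Normalize $\|v\|=1$, and let $v^{(l)}$ keep the entries with $2^{-l}<|v_e|\le2^{1-l}$. The estimator averages $N$ independent copies of
$$\sum_{l=1}^{B}\frac{y^*(\theta+Z^{(l)}+t_lv^{(l)})-y^*(\theta+Z^{(l)})}{t_l},\qquad t_l=2^{l-1}h,\tag{1}$$
where the $Z^{(l)}$ are independent copies of $Z$. The parameters $B,h,N$ are given in Appendix A.7. The work outside the solver is linear in the size of the graph per call, and all calls can run in parallel.

**Properties of the layer.** It is convenient to treat $\xi_a$ as a reward for leaving $a$ unmatched. An *element* is an edge or a singleton vertex, and a *cover* is a partition of $V$ into elements. Give the elements weights $w_e=\theta_e+\tau\Gamma_e$ and $w_a=\xi_a$, with joint density $f_\theta$. A cover with edge set $y$ weighs $\sum_a\xi_a+\langle\theta+Z,y\rangle$, so the best cover has edge set $y^*(\theta+Z)$.

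The symmetric difference of two covers splits into alternating cycles and alternating paths with a singleton at each end. We call such a component a *switch* $P$. Its two sides $P^+$ and $P^-$ partition the same vertex set $V(P)$, and its *length* is $\ell(P)=|V(P)|$. Switches are counted without orientation.

Let $\bar P=\mathbf 1_{P^+}-\mathbf 1_{P^-}$, and let $\vec P$ be its restriction to $E$, so that $\|\vec P\|_1\le\ell(P)$. Let $W_P$ be the set of weights at which exactly two covers are optimal and they differ by $P$. It lies in the hyperplane $\bar P^\perp$. The *tie density* of $P$ is the surface integral
$$\kappa_\theta(P)=\frac1{\|\bar P\|}\int_{W_P}f_\theta .$$

**Proposition 4.3.** *The layer is continuously differentiable, with $J(\theta)=\sum_P\kappa_\theta(P)\vec P\vec P^\top$. For every edge $e$, $\sum_{P\ni e}\kappa_\theta(P)\le1/\tau$.*

The vertex noise makes long switches rare.

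**Proposition 4.4.** *Let $0<\zeta\le1/(2n)$, $K=50/(\varepsilon\tau)$ and $\beta=\log_2(n^2/(\tau\zeta))$. Set $L=8K\,2^{\sqrt{2\beta}}$, or $L=8K\beta$ if the graph is bipartite. For all $\theta\le2$,*
$$\sum_{P:\ \ell(P)>L}\kappa_\theta(P)\le\zeta .$$
*The same holds on every subgraph, with the same $\tau$ and $L$.*

Each short switch is also robust to a simultaneous change of all the inputs. This gives the key estimate.

**Proposition 4.5.** *With the same notation, for all $\theta,\theta'\le2$,*
$$\|J(\theta)-J(\theta')\|_{\rm op}\le\frac{7L^3}{\tau^2}\|\theta-\theta'\|_\infty+2n\zeta .$$

The maximum norm on the right is what matters. It lets the step in (1) move every coordinate by $n^{-o(1)}$, so one pair of calls probes many columns of the Jacobian at once.

## 5 Conclusion

The worst-case cost of a backward pass through a black-box solver is linear in the dimension, and Gaussian perturbation already attains it. Improvements must exploit further structure in the problem or the loss. For matchings, correlated noise removes almost all the dependence on size.

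These results are asymptotic, and the exponents in Theorem 4.2 are too large to predict practical gains. We do not know whether polylogarithmically many calls suffice on nonbipartite graphs. Nor do we know whether Theorem 3.1 holds for a family of sets with polynomial-time solvers.

## A Proofs of technical results

### A.1 Proof of Proposition 2.3

Let $U=X+\varepsilon Z$. Since $\mathbf E[X\mid U]=U/(1+\varepsilon^2)$ and $F$ is homogeneous,
$$\mathbf E\langle X,y^*(U)\rangle=\frac{\mathbf EF(U)}{1+\varepsilon^2}=\frac{\mathbf EF(X)}{\sqrt{1+\varepsilon^2}}.$$
Gaussian integration by parts gives the Jacobian $\mathbf E[y^*(\theta+\varepsilon Z)Z^\top]/\varepsilon$. It is the Hessian of $\mathbf EF(\theta+\varepsilon Z)$, hence symmetric, so $\hat g$ is unbiased. Its rows have norm at most $1/\varepsilon$ because $|y_i^*|=1$. The variance bound follows from $\|y^*\|^2=d$. ∎

### A.2 The hard sets

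Put
$$p=\lceil1000/\alpha^2\rceil,\qquad r=\lceil64p/\alpha^2\rceil,\qquad n=\lfloor d/(r+p)\rfloor,\qquad k=pn .$$
Then $r+p\le7\cdot10^4\alpha^{-4}\le d$, and
$$\sqrt r\le254\,\alpha^{-2},\qquad d\le3nr,\qquad n\ge\frac{\alpha^4d}{1.4\cdot10^5}.\tag{2}$$

Draw independent vectors $u_1,\dots,u_k\sim\mathcal N(0,I_n)$. For $i\le k$ and $t\in\{-1,1\}^n$, draw independent signs $\chi_{i,t}$, equal to $1$ with probability $3/4$. Set $s_i(t)=\chi_{i,t}\operatorname{sign}\langle u_i,t\rangle$ and
$$\mathcal Y=\big\{(s(t),\underbrace{t,\dots,t}_{r\text{ times}},1,\dots,1):\ t\in\{-1,1\}^n\big\},$$
where the final ones pad the dimension to $d$.

Split $X$ into the corresponding blocks $X',X^{(1)},\dots,X^{(r)}$ and padding. Let
$$\bar X=\frac1{\sqrt r}\sum_lX^{(l)}\sim\mathcal N(0,I_n),\qquad \bar u_i=\frac1{\sqrt r}(0,u_i,\dots,u_i,0).$$
The map $u_i\mapsto\bar u_i$ is a linear isometry, and $\langle\bar u_i,X\rangle=\langle u_i,\bar X\rangle$. In the statements of the next two lemmas, expectations include the random set.

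**Lemma A.1.** *For any assignment of $(\alpha,\delta)$-accurate maps, there is $i\le k$ with*
$$\mathbf E[\hat y_i(X)\langle\bar u_i,X\rangle]\ge\alpha\sqrt n/10 .$$

*Proof.* Write $\hat y(X)=(\hat s,\hat t,\dots,\hat t,1,\dots,1)$, and first fix $\mathcal Y$. Choosing $t=\operatorname{sign}\bar X$ gives $\mathbf EF(X)\ge n\sqrt{2r/\pi}$. The Gaussian maximal inequality gives
$$\mathbf E\langle X',\hat s\rangle\le\mathbf E\max_t\langle X',s(t)\rangle\le\sqrt{2kn\log2}.$$
Since $\mathbf E\langle X,\hat y(X)\rangle=\mathbf E\langle X',\hat s\rangle+\sqrt r\,\mathbf E\langle\bar X,\hat t\rangle$, accuracy and (2) imply
$$\mathbf E\langle\bar X,\hat t\rangle\ge n\Big(\alpha\sqrt{2/\pi}-\sqrt{(2p\log2)/r}-3\delta\sqrt r\Big)\ge\frac{\alpha n}2.\tag{3}$$

Now let $\mathcal Y$ be random, and set
$$D=\max_t\Big\{\frac{\langle\bar X,t\rangle}{\sqrt{2\pi n}}-\frac1k\sum_{i=1}^ks_i(t)\langle u_i,\bar X\rangle\Big\}.$$
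Fix $\bar X$ and $t$. The variables $Q_i=s_i(t)\langle u_i,\bar X\rangle$ are independent, with mean $\langle\bar X,t\rangle/\sqrt{2\pi n}$. For an independent copy $Q_i'$ and any real $x$, Jensen's inequality gives
$$\mathbf Ee^{x(Q_i-\mathbf EQ_i)}\le\mathbf E\cosh\big(x(Q_i-Q_i')\big)\le\mathbf E\cosh(2xQ_i)=e^{2x^2\|\bar X\|^2}.$$
The sub-Gaussian maximal inequality over the $2^n$ strings yields
$$\mathbf ED\le2\,\mathbf E\|\bar X\|\sqrt{(2n\log2)/k}\le3\sqrt{n/p}.$$

The expression maximized in $D$ is linear in the feasible point, so it is at most $D$ on all of $\mathcal C$. Evaluating it at $\hat y(X)$ and using (3),
$$\frac1k\sum_i\mathbf E[\hat s_i\langle u_i,\bar X\rangle]\ge\frac{\alpha\sqrt n}{2\sqrt{2\pi}}-3\sqrt{n/p}\ge\frac{\alpha\sqrt n}{10}.\qquad∎$$

**Lemma A.2.** *Fix $i\le k$. Any vector $\hat g$ computed from $X$, $i$, independent randomness and $M$ solver calls satisfies*
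$$\mathbf E\langle\hat g,\bar u_i\rangle\le\sqrt{7M}\,\big(\mathbf E\|\hat g\|^2\big)^{1/2}.$$

*Proof.* Condition on $X$, on the algorithm's randomness, and on all the functions $s_j$ with $j\ne i$. These are independent of $u_i$ and $(\chi_{i,t})_t$. For each $t$ there remain two candidate points, one for each value of $s_i(t)$. Exactly one of them is feasible.

Answer a call by scanning the candidates in decreasing order of its objective, using the fixed order for ties, until one is feasible. Call an inspection *fresh* if $s_i(t)$ has not been inspected before. Given $u_i$ and the past, a fresh inspection succeeds with probability at least $1/4$. The number $N_m$ of fresh failures in call $m$ therefore has mean at most $3$.

The record $R=(N_1,\dots,N_M)$ determines all the answers. Indeed, one can replay call $m$ by declaring its first $N_m$ fresh inspections to be failures, and the next one, if it is reached, a success. Among nonnegative integer variables of given mean, the geometric law has the largest entropy. Hence
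$$H(R)\le M(4\log4-3\log3)\le9M/4 .$$

For an event $A$ of positive probability, put $\mu=\mathbf E[u_i\mid A]$. Jensen's inequality gives
$$e^{\|\mu\|^2}\le\mathbf E[e^{\langle\mu,u_i\rangle}\mid A]\le e^{\|\mu\|^2/2}/\mathbf P(A).$$
This is the standard level-one inequality $\|\mu\|^2\le2\log(1/\mathbf P(A))$. Averaging over the values of $R$,
$$\mathbf E\big\|\mathbf E[u_i\mid R]\big\|^2\le2H(R)\le7M .$$
Under our conditioning, $\hat g$ is a function of $R$. The claim follows by removing the conditioning and applying Cauchy–Schwarz. ∎

### A.3 Proofs for Section 3

Let $i$ be given by Lemma A.1, and put $A=10^3\alpha^{-2}\sqrt{M/d}$. By (2), $\sqrt{7M/n}\le A$.

*Proof of Theorem 3.1.* We may assume that $\sigma$ is finite for every set. Gaussian integration by parts and Lemma A.1 give
$$\mathbf E\langle\nabla\hat y_i(X),\bar u_i\rangle\ge\alpha\sqrt n/10 .$$
Let $\bar g=\mathbf E[\hat g\mid X,\mathcal Y]$. Given $(X,\mathcal Y)$, the output $\hat g$ is independent of $u_i$. The left side therefore equals
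$$\mathbf E\langle\nabla\hat y_i(X)-\bar g,\bar u_i\rangle+\mathbf E\langle\hat g,\bar u_i\rangle .$$
Apply Cauchy–Schwarz to the first term, using $\mathbf E\|u_i\|^2=n$, and Lemma A.2 to the second. With expectations over $\mathcal Y$,
$$\frac\alpha{10}\le(\mathbf Eb^2)^{1/2}+A(\mathbf E\sigma^2)^{1/2}\le\big(2\,\mathbf E[b^2+A^2\sigma^2]\big)^{1/2}.$$
Some $\mathcal Y$ thus has $b+A\sigma\ge\alpha/\sqrt{200}\ge\alpha/15$. ∎

*Proof of Corollary 3.2.* The hypotheses give $b\le\alpha/30$ and $\sigma\le2G$. Theorem 3.1 then gives $A\ge\alpha/(60G)$. ∎

*Proof of Theorem 3.3.* Let $\phi(w)=\mathbf E\hat y_i(X+w)$. Then
$$\nabla\phi(w)=\mathbf E[\hat y_i(X+w)X],\qquad\nabla^2\phi(w)=\mathbf E[\hat y_i(X+w)(XX^\top-I)] .$$
Both have norm at most $1$, since $|\hat y_i|\le1$, $\mathbf E|X_1|\le1$ and $\mathbf E|X_1^2-1|=\sqrt{8/(\pi e)}\le1$. This proves the conditioning claim.

The minimizer satisfies $\lambda w^*=-\nabla\phi(w^*)$. Hence $\|w^*\|\le1/\lambda$ and $\|\lambda w^*+\nabla\phi(0)\|\le1/\lambda$. Put $\hat g=-\lambda\hat w$. Strong convexity gives
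$$\big(\mathbf E\|\hat g-\nabla\phi(0)\|^2\big)^{1/2}\le\frac1\lambda+\lambda\sqrt{\frac{2\cdot10^{-6}\alpha^3}{\lambda-1}}\le\frac\alpha{20}.$$
Lemma A.1 states that $\mathbf E\langle\nabla\phi(0),\bar u_i\rangle\ge\alpha\sqrt n/10$. Cauchy–Schwarz and Lemma A.2 then give
$$\frac\alpha{10}\le\frac\alpha{20}+A\Big(1+\frac\alpha{20}\Big).$$
Thus $A\ge\alpha/21$, which implies the bound on $M$. ∎

*Proof of Remark 1.* Independently for each $i$, take $(\chi_{i,t})_t$ to be only $q$-wise independent, with $q=4d^3$. A random polynomial over a finite field of characteristic two provides such signs. Threshold functions have integer representations of polynomial bit length. So $s$ has a Boolean circuit of polynomial size, which can be written as a $0/1$ program.

Lemma A.1 did not use independence across $t$. Lemma A.2 is trivial for $M>d$, so assume $M\le d$. The first $q$ fresh inspections have the same law as before. By Markov's inequality, more than $q$ are needed with probability at most $4M/q\le d^{-2}$. In that case, replace $R$ by a special symbol followed by the $M$ answers. The entropy bound grows by at most $d^{-2}Md\log2\le1$, and $2(9M/4+1)\le7M$. ∎

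### A.4 Proof of Proposition 4.3

Almost surely $w$ is *generic*: distinct sets of elements have distinct total weights. The switches in the difference of two covers can be exchanged separately. This has two consequences.

- If exactly two covers are optimal, they differ by one switch.
- Suppose $w$ is generic, and two distinct covers are each optimal under some constraint on the element containing a given vertex $z$. Then they differ by one switch, which passes through $z$. Exchanging any other switch would improve one of them.

For an element $g$ that some cover avoids, let $P_g$ be the switch between the best cover containing $g$ and the best cover avoiding it. Let $b_g$ be the value of $w_g$ at which they tie. Neither depends on $w_g$. If $g\in P$, projecting $W_P$ along coordinate $g$ scales surface measure by $1/\|\bar P\|$. Writing $f_g$ for the density of $w_g$, we obtain
$$\kappa_\theta(P)=\mathbf E\big[f_g(b_g)\mathbf 1\{P_g=P\}\big]\qquad\text{for every }g\in P.\tag{4}$$
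Edge densities are at most $1/\tau$, which proves the second claim. Every switch contains an edge, so also $\sum_P\kappa_\theta(P)\le n^2/\tau$.

Now move the edge weights along $w+su$, for $s\in[0,1]$ and $u\in\mathbb R^E$. Three distinct $0/1$ vectors are affinely independent, so triple ties have codimension two. Almost surely the segment avoids them, and the best cover changes by one switch at a time.

The map $(w',s)\mapsto w'-su$ on $W_P\times[0,1]$ has Jacobian $|\langle u,\vec P\rangle|/\|\bar P\|$. Hence
$$\mathbf E[\text{number of changes by }P]=|\langle u,\vec P\rangle|\int_0^1\kappa_{\theta+su}(P)\,ds.\tag{5}$$
Each such change adds $\operatorname{sign}\langle u,\vec P\rangle\,\vec P$ to the matching. Summing over $P$,
$$\hat y(\theta+u)-\hat y(\theta)=\int_0^1\sum_P\kappa_{\theta+su}(P)\vec P\vec P^\top u\,ds .$$
Locally uniformly in $\theta$, the density $f_\theta(w)$ is bounded by a multiple of $e^{-\|w\|_1}$. So $\kappa_\theta(P)$ is continuous by dominated convergence, and the formula for $J$ follows. ∎

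### A.5 Proof of Proposition 4.4

**Comparison at one vertex.** Fix a non-isolated vertex $z$, and condition on the weights of all elements not containing it. For $g\ni z$, let $S_g$ be the best cover containing $g$, and let $A_g$ be the weight of $S_g\setminus\{g\}$. Both are now fixed. We write $z$ also for its singleton. For an edge $e=zc$ we have $A_e\le A_z$, because the singleton $c$ has nonnegative weight.

The best cover is $S_g$ for the element $g\ni z$ with the largest score $w_g+A_g-A_z$. These scores are independent. The singleton's score has density $\rho$, and an edge's score has distribution function $\exp(-\lambda_ee^{-x/\tau})$, where
$$\lambda_e=e^{(\theta_e+A_e-A_z)/\tau}.$$
Put $\lambda=\sum_{e\ni z}\lambda_e$ and $\pi_e=\lambda_e/\lambda$. Then $\lambda^\tau\le e^{2+\tau\log n}\le e^{5/2}$.

Let $q(g,g')$ be the integral of the product of the score densities of $g$ and $g'$ and the distribution functions of all other scores. If $P$ contains the elements $g,g'$ at $z$, then (4) gives
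$$\kappa_\theta(P)=\mathbf E\big[q(g,g')\mathbf 1\{S_g\triangle S_{g'}=P\}\big].\tag{6}$$
Substitute $s=\lambda e^{-x/\tau}$, and use $\xi_z>0$ and $\rho(x)\ge\varepsilon e^{-x}$. For distinct edges $e,e'$ at $z$,
$$q(e,e')\le\frac{\pi_e\pi_{e'}}\tau\int_0^\lambda se^{-s}ds,\qquad q(e,z)\ge\frac{\varepsilon\pi_e}{\lambda^\tau}\int_0^\lambda s^\tau e^{-s}ds .$$
If $\lambda\le1$, the first integral is at most the second. Otherwise the first is at most $1$ and the second is at least $1-2/e>1/4$. Since $4e^{5/2}<50$, in both cases
$$q(e,e')\le K\pi_{e'}\,q(e,z).$$

Let $I$ be a set of lengths. Sum this inequality over $z$ and over ordered pairs of edges at $z$, and apply (6). A path has exactly two singletons and a cycle has none, so
$$\sum_z\mathbf E\sum_{e\ne e'}q(e,e')\mathbf 1\{\ell(S_e\triangle S_z)\in I\}\le2K\sum_{\text{paths }P:\ \ell(P)\in I}\kappa_\theta(P).\tag{7}$$

**General graphs.** Let $T(k)$ be the total tie density of switches of length at least $k$, and let $T'(k)\le T(k)$ count paths only. A switch of length at least $k\ge4$ has at least $k/2$ vertices $z$ at which both of its elements are edges $e,e'$.

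Wherever $S_e$ and $S_{e'}$ differ, one of them differs from $S_z$. So one of $S_e\triangle S_z$ and $S_{e'}\triangle S_z$ has length at least $k/2$. By (6) and (7),
$$\tfrac k2\,T(k)\le2K\,T'(k/2).\tag{8}$$
Iterating gives $T(4K2^m)\le2^{-m(m+1)/2}n^2/\tau$. Taking $m=\lceil\sqrt{2\beta}\rceil$ proves the general bound.

**Bipartite graphs.** Consider a path $P$ with vertices $v_1,\dots,v_\ell$, and an integer $k$ with $2\le k<\ell$. Let $z=v_k$, $e=v_{k-1}v_k$ and $e'=v_kv_{k+1}$. We claim that $S_e\triangle S_{e'}=P$ implies $\ell(S_e\triangle S_z)=k$.

Give $e$ and $e'$ equal and sufficiently large scores, so that $S_e$ and $S_{e'}$ are both optimal. This changes none of the covers $S_g$. In a bipartite graph the cover linear program is integral. Duality therefore gives numbers $p_a$ with $\sum_{a\in g}p_a\ge w_g$ for all $g$, and with equality on $S_e\cup S_{e'}$.

Cover $v_1,\dots,v_{k-1}$ as $S_{e'}$ does, cover $v_{k+1},\dots,v_\ell$ as $S_e$ does, and use their common elements elsewhere. This cover of $V\setminus\{z\}$ has weight $\sum_{a\ne z}p_a$, the largest possible. By genericity it equals $S_z\setminus\{z\}$, which proves the claim.

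Equations (6) and (7), with $I=\{k\}$, now give
$$T'(k+1)\le2K\big(T'(k)-T'(k+1)\big).$$
Hence $T'(k)\le(n^2/\tau)e^{-(k-2)/(2K+1)}$ for all real $k\ge2$. By (8), $T(8K\beta)\le T'(4K\beta)\le\zeta$.

The proof uses $n$ only as an upper bound on the number of vertices, so it applies to subgraphs. ∎

### A.6 Proof of Proposition 4.5

Fix an edge $e$, and orient $P_e$ so that $e\in P_e^+$. Consider two problems: optimizing over covers that contain $e$, and over covers that avoid it. They are the perturbed problems on two subgraphs, obtained by deleting the endpoints of $e$ or the edge $e$.

Define the *margin* $\gamma$ as the smallest suboptimality of a cover that does not contain $P_e^+$ in the first problem, or does not contain $P_e^-$ in the second. It is infinite if there is no such cover. Call a switch *short* if its length is at most $L$.

**Isolation of a short switch.** We first show that for every $t>0$,
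$$\mathbf P(P_e\text{ is short},\ \gamma\le t)\le2Lt/\tau.\tag{9}$$
Fix a switch $P\ni e$ of length $\ell$. Add $t|g|$ to the weight of each $g\in P\setminus\{e\}$, where $|g|\in\{1,2\}$ is its number of vertices.

A cover containing $e$ gains at most $t(\ell-2)$, and a cover avoiding $e$ gains at most $t\ell$. It attains this maximum exactly when its elements in $P$ partition $V(P)$. Since $P$ is connected and alternating, the only such partitions are $P^+$ and $P^-$. Every other cover gains at least $t$ less.

Up to null sets, this translation thus maps $\{P_e=P\}$ into $\{P_e=P,\ \gamma\ge t\}$. Every weight density satisfies $f_g(x+a)\ge e^{-a/\tau}f_g(x)$ for $a\ge0$, and the shifts sum to at most $2\ell t$. Therefore
$$\mathbf P(P_e=P,\ \gamma<t)\le(1-e^{-2\ell t/\tau})\,\mathbf P(P_e=P).$$
Summing over short $P$, and taking a limit from above in $t$, gives (9).

**Changes along a segment.** Let $u=\theta'-\theta$ and $h=\|u\|_\infty$, and assume $h>0$. Write $P(s)$, $b(s)$ and $\gamma(s)$ for $P_e$, $b_e$ and $\gamma$ at weights $w+su$. Almost surely these weights are generic for all but finitely many $s$. Let $N^-$ count the changes of $P(s)$ on $[0,1]$ whose old value is short, and $N^+$ those whose new value is short.

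At a change, at least one of the two new optimal covers fails to contain its side of the old switch $P$. Otherwise both would equal the unique best cover of $V\setminus V(P)$ outside $P$, and the switch would be unchanged.

By (5) and Proposition 4.4, the two problems change by long switches at most $2nh\zeta$ times in expectation. Consider any other change counted by $N^-$, at time $s_0$. The new cover just identified ties with the old one at $s_0$ and differs from it by a short switch. Hence $\gamma(s_0-a)\le Lha$ for all small $a>0$. The number of these changes is therefore at most
$$\liminf_{m\to\infty}\sum_{j=0}^{m-1}\mathbf 1\{P(j/m)\text{ is short},\ \gamma(j/m)\le Lh/m\}.$$
Fatou's lemma and (9) give
$$\mathbf EN^-\le\frac{2L^2h}\tau+2nh\zeta\le\frac{3L^2h}\tau .$$
Reversing the segment gives the same bound for $\mathbf EN^+$.

**Variation of a column.** Let $f$ be the density of $\tau\Gamma_e$. It satisfies $|f|\le1/\tau$ and $|f'|\le1/\tau^2$. Define
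$$\Psi(s)=f\big(b(s)-\theta_e-su_e\big)\,\vec P(s)\,\mathbf 1\{P(s)\text{ is short}\}.$$
By (4) and Proposition 4.4, $\mathbf E\Psi(s)$ is within $n\zeta$ of column $e$ of $J(\theta+su)$, in $\ell_1$ norm.

The function $b(s)-su_e$ is continuous and piecewise linear, with slope $-\langle u,\vec P(s)\rangle$. Between changes of $P(s)$ we therefore have $\|\Psi'(s)\|_1\le L^2h/\tau^2$. The jumps of $\Psi$ have total $\ell_1$ norm at most $(L/\tau)(N^-+N^+)$. Thus
$$\mathbf E\|\Psi(1)-\Psi(0)\|_1\le\frac{L^2h}{\tau^2}+\frac{6L^3h}{\tau^2}\le\frac{7L^3h}{\tau^2}.$$
Every column of $J(\theta')-J(\theta)$ consequently has $\ell_1$ norm at most $7L^3h/\tau^2+2n\zeta$. The matrix is symmetric, so this bounds its operator norm. ∎

### A.7 Proof of Theorem 4.2

**Accuracy.** Let $Y=y^*(\theta+Z)$. By optimality,
$$F(\theta)-\langle\theta,Y\rangle\le\langle Z,Y\rangle-\langle Z,y^*(\theta)\rangle .$$
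Since $\mathbf P(\Gamma_e>x)\le e^{-x}$, we have $\mathbf E\max_e(\Gamma_e)_+\le1+2\log n$. Hence $\mathbf E\langle Z,Y\rangle\le\varepsilon\nu$. Since $\mathbf E\Gamma_e>0$ and $\mathbf E\xi_a\le2\varepsilon$, we also have $-\mathbf E\langle Z,y^*(\theta)\rangle\le4\varepsilon\nu$.

**Parameters.** Assume $\|v\|=1$, and set
$$B=\Big\lceil\log_2\frac{6n^2}{\tau\eta}\Big\rceil,\qquad\zeta=\frac\eta{12nB},\qquad h=\frac{\eta\tau^2}{42L^3\sqrt B},\qquad N=\Big\lceil\frac{8L}{\tau h\eta^2}\Big\rceil,$$
with $L$ from Proposition 4.4. Since $\|t_lv^{(l)}\|_\infty\le h\le1$, all the parameters $\theta+st_lv^{(l)}$ with $s\in[0,1]$ are at most $2$.

**Bias.** The mean of (1) is
$$\sum_{l=1}^B\int_0^1J(\theta+st_lv^{(l)})\,v^{(l)}\,ds .$$
The omitted entries of $v$ have total norm at most $n2^{-B}$, and Proposition 4.3 gives $\|J(\theta)\|_{\rm op}\le n/\tau$. Also $\sum_l\|v^{(l)}\|\le\sqrt B$. By Proposition 4.5, the bias is at most
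$$\frac{n^22^{-B}}\tau+\sqrt B\Big(\frac{7L^3h}{\tau^2}+2n\zeta\Big)\le\frac\eta2 .$$

**Variance.** For $0/1$ vectors, squared distance equals $\ell_1$ distance. With $u=t_lv^{(l)}$, equation (5) and Propositions 4.3 and 4.4 give
$$\mathbf E\|y^*(\theta+Z+u)-y^*(\theta+Z)\|^2\le\sum_e|u_e|\int_0^1\sum_{P\ni e}\ell(P)\,\kappa_{\theta+su}(P)\,ds\le\frac{2L}\tau\|u\|_1 .$$
Since $\|v^{(l)}\|_1\le2^l\|v^{(l)}\|^2$, term $l$ of (1) has variance at most $4L\|v^{(l)}\|^2/(\tau h)$. The terms are independent, so the average of $N$ copies has variance at most $4L/(\tau hN)\le\eta^2/2$. The mean squared error is therefore at most $\eta^2$.

**Number of calls.** We use $M=2BN=O\big(L^4B^{3/2}\tau^{-3}\eta^{-3}\big)$ calls. Here $B$ and $\beta$ are $O(\Lambda)$, $\tau^{-1}=O(\Lambda/\varepsilon)$ and $K=O(\Lambda/\varepsilon^2)$. Substituting the two values of $L$ gives the stated bounds. ∎
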